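\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convergence and Oscillation in\\ Competitive Learning with a Conscience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The question of global convergence is settled for the two classical methods of keeping every unit active in competitive learning: the conscience mechanism of DeSieno and the frequency-sensitive rule of Ahalt, Krishnamurthy, Chen and Melton. For each method, and each strength of the handicap, a smooth input density is constructed on which two units oscillate forever with positive probability. The same density serves for every monotone Robbins--Monro learning rate. In contrast, an additive handicap charged to the unit which actually learns is shown to give almost sure convergence to the set of equilibria. This holds for all compactly supported input distributions and for smooth non-convex losses, with no separation of timescales. For vector quantisation with step size $aN^{-q}$ at a unit with count $N$, this rule converges on every such distribution if and only if $q=1$ and $a\leq 1$.
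\end{abstract}

\section{Introduction}

In competitive learning each observation is used to train just one of several units. A unit which starts in a poor position may never be selected, and the usual remedy is to handicap the units which win often. The standard versions of this idea are the conscience mechanism of DeSieno \cite{DeSieno} and the frequency-sensitive competitive learning of Ahalt, Krishnamurthy, Chen and Melton \cite{Ahalt}. Related handicaps are used in balanced clustering \cite{BanerjeeGhosh} and in mixtures of experts \cite{Wang}. To our knowledge it has remained open whether either of the two original methods converges. We show that neither does in general, and we identify a form of conscience which does.

Let $X_1,X_2,\ldots$ be independent inputs with a compactly supported distribution $\mu$ on $\R^d$. Each of $k\geq 2$ units holds a codeword $c_i(n)$ and a frequency $m_i(n)$, which are updated by
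\begin{align}
c_i(n) &= c_i(n-1)+\alpha_i(n)\,\ind{I_n=i}\big[X_n-c_i(n-1)\big], \label{cupdate}\\
m_i(n) &= m_i(n-1)+\beta_n\big[\ind{J_n=i}-m_i(n-1)\big]. \label{mupdate}
\end{align}
Here $I_n$ is the unit which learns from $X_n$ and $J_n$ is the unit which is charged with a win. Both depend on the input and on the current state $(c,m)$. The process is asynchronous, and the handicap feeds its own update frequencies back into the choice of the next update.

Without a handicap \eqref{cupdate} is the online $k$-means algorithm of MacQueen \cite{MacQueen}. The results of MacQueen, of Tang and Monteleoni \cite{TangMonteleoni} and of Dasgupta, Mahajan and So \cite{Dasgupta} all use the fact that the mean update decreases the quantisation error. This is no longer true once a handicap is present.

For the frequency-sensitive rule Galanopoulos and Ahalt \cite{GalanopoulosAhalt} describe the equilibrium distribution of the codewords in one dimension. The closest work to ours is by Galanopoulos, Moses and Ahalt \cite{GalanopoulosMosesAhalt}. They approximate the final phase of learning by a diffusion, and give conditions for this diffusion to converge to a local equilibrium which involve only the learning rate. An analysis of this type does not determine whether a final phase is ever reached.

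An additive handicap can be viewed as gradient descent in $c$ combined with gradient ascent in $m$. Two-timescale theory \cite{Borkar}, \cite{PerkinsLeslie} concerns the case $\alpha_i(n)/\beta_n\to0$. Lin, Jin and Jordan \cite{LinJinJordan} allow a fixed ratio in smooth problems, but the permitted ratio depends on a condition number. Here that number depends on the density of $\mu$ on the boundaries between the units, and for a finite data set the objective is not even differentiable.

Our purpose is to find out when a conscience is safe for every input distribution. We obtain three results.
\begin{itemize}
\item[(i)] If the handicap is additive and $J_n=I_n$ then the process converges to its set of equilibria, under an explicit step-size condition which involves neither $\mu$, nor $k$, nor the strength of the handicap (Theorem \ref{thm:converge}).
\item[(ii)] The rules of \cite{Ahalt} and \cite{DeSieno} can stay away from all of their equilibria forever, and making the codewords slower or faster does not prevent this (Theorem \ref{thm:oscillate}).
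\item[(iii)] For step sizes based on each unit's own count the condition in (i) is necessary as well as sufficient (Corollary \ref{cor:threshold}).
\end{itemize}

Section \ref{sec:background} defines the selection rules and the step sizes. The convergence theorem is stated and proved in Section \ref{sec:converge}, and the oscillating examples are built in Section \ref{sec:oscillate}. Section \ref{sec:application} uses both sections to locate the step-size threshold for vector quantisation, and a summary follows. The proofs of four lemmas are deferred to an appendix.

\section{Background}
\label{sec:background}

We write $|\cdot|$ for the Euclidean norm. A \emph{state} is a pair $(c,m)$, where $c=(c_1,\ldots,c_k)$ and $m$ is a probability vector. The initial codewords are independent of the inputs and $m_i(0)=1/k$. The history up to iteration $n$ is denoted by $\mathcal F_n$.

\subsection{Selection Rules}

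Fix $\gamma>0$ and $C>0$. Given the state $(c,m)$ and an input $x$, we consider three ways of choosing the learning unit $I$ and the charged unit $J$. Ties go to the lowest index.
\begin{align*}
&\textit{Multiplicative rule:} && I=J=\argmin_i\; m_i^{\gamma}\,|x-c_i|.\\
&\textit{Two-stage rule:} && I=\argmin_i\big\{\tfrac12|x-c_i|^2+Cm_i\big\},\qquad J=\argmin_i |x-c_i|.\\
&\textit{Additive rule:} && I=J=\argmin_i\big\{\tfrac12|x-c_i|^2+Cm_i\big\}.
\end{align*}
The multiplicative rule is frequency-sensitive competitive learning. Multiplying the squared distance by the count corresponds to $\gamma=1/2$, and multiplying the distance by the count corresponds to $\gamma=1$. The two-stage rule is that of DeSieno, in which wins are recorded in an unbiased competition and a second, biased, competition decides which unit learns. The additive rule is the natural simplification which holds only the biased competition.

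A \emph{splitting} of $\mu$ is a collection of non-negative measures $\nu_1,\ldots,\nu_k$ with sum $\mu$. It is \emph{compatible} with a competition if each $\nu_i$ is concentrated on the inputs for which unit $i$ attains the minimum.

\begin{definition}
\label{def:equilibrium}
A state $(c,m)$ is an \emph{equilibrium} if there are splittings $\nu$ and $\tilde\nu$, compatible with the competitions for $I$ and $J$ respectively, such that
\begin{equation}
\int (x-c_i)\,\nu_i(\mathrm dx)=0 \quad\mbox{and}\quad \tilde\nu_i(\R^d)=m_i,\qquad i=1,\ldots,k. \label{equilibrium}
\end{equation}
For the rules with one competition we require $\tilde\nu=\nu$. The set of equilibria is denoted by $\mathcal E$.
\end{definition}

When ties have probability zero this says that the mean updates vanish. The splittings allow an atom of $\mu$ to be shared between units, which a conscience can force.

\subsection{Step Sizes}
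\label{sec:steps}

With constant step sizes the noise never dies out, so we use decreasing ones. For the frequencies take
\begin{equation*}
\beta_n=(n+k)^{-r},\qquad 2/3<r\leq1 .
\end{equation*}
Since $\beta_{n}^{-1}\leq\beta_{n-1}^{-1}+1$ we have
\begin{equation}
(1-\beta_{n})\beta_{n-1}\leq\beta_{n}. \label{betaregular}
\end{equation}
If $r=1$ then $N_i(n):=(n+k)m_i(n)$ is the count of unit $i$, started at one. A schedule is \emph{admissible} if it takes one of the following forms.
\begin{itemize}
\item A \emph{common clock}: $\alpha_i(n)=\alpha_n\in(0,1]$, where $\alpha_n$ is deterministic and non-increasing, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\item \emph{Local clocks}: $r=1$ and $\alpha_i(n)=\min\{1,aN_i(n)^{-q}\}$, where $a>0$ and $1/2<q\leq1$.
\end{itemize}
MacQueen's step size is the local clock with $a=q=1$.

\section{Convergence of the Additive Rule}
\label{sec:converge}

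The convergence proof uses only the smoothness of the squared distance, so we give it for a general loss.

\subsection{Main Result}

Let $c_i$ now be a finite-dimensional parameter and let $\ell(c_i,x)$ be the loss of unit $i$ on the input $x$. Gradients are taken in the first argument. Consider \eqref{mupdate} together with
\begin{equation}
\begin{aligned}
I_n&=J_n=\argmin_i\big\{\ell(c_i(n-1),X_n)+Cm_i(n-1)\big\},\\
c_i(n)&=c_i(n-1)-\alpha_i(n)\,\ind{I_n=i}\nabla\ell(c_i(n-1),X_n).
\end{aligned}
\label{general}
\end{equation}
The additive rule is the case $\ell(c_i,x)=\frac12|x-c_i|^2$. Equilibria are defined as before, with the first condition in \eqref{equilibrium} replaced by $\int\nabla\ell(c_i,x)\,\nu_i(\mathrm dx)=0$. Define the \emph{balanced cost}
\begin{equation*}
E(c):=\inf_{\nu}\sum_{i=1}^k\Big[\int\ell(c_i,x)\,\nu_i(\mathrm dx)+\frac C2\,\nu_i(\R^d)^2\Big],
\end{equation*}
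where the infimum is over all splittings of $\mu$.

\begin{theorem}
\label{thm:converge}
Under assumptions (A1)--(A3), with probability 1, the balanced cost $E(c(n))$ converges and every limit point of $(c(n),m(n))$ is an equilibrium.
\end{theorem}

The increments of the process tend to zero, so its limit set is connected. This gives the following consequence.

\begin{corollary}
If (A1)--(A3) hold and the equilibria are isolated, then $(c(n),m(n))$ converges almost surely to one of them.
\end{corollary}

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] The functions $\ell$ and $\nabla\ell$ are jointly continuous. For some $L>0$ and all $x$ in the support of $\mu$, the map $\nabla\ell(\cdot,x)$ is $L$-Lipschitz.
\item[(A2)] There is a closed ball $B$ such that $c_i(n)\in B$ for all $i$ and $n$.
\item[(A3)] One of the following holds.
\begin{itemize}
\item[(a)] $\alpha_i(n)=\alpha_n$ is deterministic, $\sum_n\alpha_n=\infty$, and the ratio $\alpha_n/\beta_n$ is non-increasing and at most $1/L$.
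\item[(b)] $r=1$ and $\alpha_i(n)=a/N_i(n)$, where $0<a\leq1/L$.
\end{itemize}
\end{itemize}

No convexity is assumed in (A1), and $\mu$ may have atoms. For the squared distance $L=1$, and (A2) follows from (A3) because each update is a convex combination of a codeword and an input. It also follows when $\ell$ is the sum of a ridge penalty and a loss with bounded gradient. Assumption (A3) says that the parameters respond no faster than the frequencies. We do not assume that each unit is updated in a positive proportion of the iterations.

\subsection{An Upper Envelope of the Past Losses}

For the analysis we keep a weighted record of the inputs won by each unit. Let $\nu_{i,0}:=\mu/k$ and
\begin{equation*}
\nu_{i,n}:=(1-\beta_n)\nu_{i,n-1}+\beta_n\ind{I_n=i}\,\delta_{X_n}.
\end{equation*}
The total mass of $\nu_{i,n}$ is $m_i(n)$. Write $\mu_n:=\sum_i\nu_{i,n}$ and
\begin{equation*}
\psi(c,m,x):=\min_i\big\{\ell(c_i,x)+Cm_i\big\},\qquad
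V(c,m):=\int\psi(c,m,x)\,\mu(\mathrm dx)-\frac C2|m|^2 .
\end{equation*}
Let $\eta_n$ be the supremum of $|\int\psi(c,m,\cdot)\dd(\mu_n-\mu)|$ over all states with $c\in B^k$.

\begin{lemma}
\label{lem:uniform}
Almost surely $\mu_n\to\mu$ weakly, $\eta_n\to0$ and $\sum_n\beta_{n+1}\eta_n<\infty$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:uniform}.
\end{proof}

Call a splitting \emph{consistent} with $(c,m)$ if it is compatible with the competition in \eqref{general} at that state and its masses are $m_1,\ldots,m_k$.

\begin{lemma}
\label{lem:dual}
If some splitting is consistent with $(c,m)$, then $m$ is the unique maximiser of $V(c,\cdot)$ and $V(c,m)=E(c)$.
\end{lemma}

\begin{proof}
For any probability vector $m'$, and any splitting $\nu$ with vector of masses $m''$, bounding $\psi$ by its $i$th term under $\nu_i$ gives
\begin{equation*}
V(c,m')\leq\sum_i\int\ell(c_i,\cdot)\dd\nu_i+\frac C2|m''|^2-\frac C2|m'-m''|^2 .
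\end{equation*}
Equality holds when $m'=m$ and $\nu$ is the consistent splitting. Varying $m'$ proves the first claim, and varying $\nu$ proves the second.
\end{proof}

The loss of unit $i$ on its own record, and the gradient of this loss at the current parameter, are
\begin{equation*}
F_{i,n}(z):=\int\ell(z,\cdot)\dd\nu_{i,n},\qquad G_i(n):=\nabla F_{i,n}(c_i(n)).
\end{equation*}
Evaluating a common objective at the record of past play is the method of Monderer and Shapley \cite{MondererShapley} for fictitious play. It does not apply directly here, because a gradient step on a new input can increase $F_{i,n}$. We therefore replace $F_{i,n}$ by its sup-convolution \cite{LasryLions}. The more familiar inf-convolution is used as a Lyapunov function by Davis and Drusvyatskiy \cite{DavisDrusvyatskiy}.

Put $\lambda_i(n):=\beta_n/\alpha_i(n)$. Under (A3)(a) this is non-decreasing and at least $L$, and we set $\lambda_i(0):=\lambda_i(1)$. Under (A3)(b) it equals $m_i(n)/a$, which also defines $\lambda_i(0)$. In both cases
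\begin{equation}
\lambda_i(n)\geq(1-\beta_n)\lambda_i(n-1)+L\beta_n\ind{I_n=i},\qquad \lambda_i(n)\geq Lm_i(n). \label{lambda}
\end{equation}
Let $M$ bound $|\nabla\ell|$ on $B\times\operatorname{supp}\mu$, and let $B'$ be the ball obtained by increasing the radius of $B$ by $M/(2L)$. Define
\begin{equation*}
H_i(n):=\max_{z\in B'}\Big\{F_{i,n}(z)-\frac{\lambda_i(n)}2|z-c_i(n)|^2\Big\}.
\end{equation*}

\begin{lemma}
\label{lem:envelope}
Under (A1)--(A3),
\begin{align}
H_i(n)&\leq(1-\beta_n)H_i(n-1)+\beta_n\ind{I_n=i}\,\ell(c_i(n-1),X_n), \label{Hupper}\\
H_i(n)&\geq F_{i,n}(c_i(n))+\frac{|G_i(n)|^2}{4\lambda_i(n)}. \label{Hlower}
\end{align}
\end{lemma}

\begin{proof}
If $I_n\neq i$ then \eqref{Hupper} is immediate from \eqref{lambda}. Otherwise write $y=c_i(n-1)$ and $g=\nabla\ell(y,X_n)$, so that $c_i(n)=y-\beta_ng/\lambda_i(n)$. For every $z$,
\begin{align*}
F_{i,n}(z)&\leq(1-\beta_n)F_{i,n-1}(z)+\beta_n\Big[\ell(y,X_n)+\langle g,z-y\rangle+\frac L2|z-y|^2\Big],\\
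\frac{\lambda_i(n)}2|z-c_i(n)|^2&\geq\frac{\lambda_i(n)}2|z-y|^2+\beta_n\langle g,z-y\rangle .
\end{align*}
When the second line is subtracted from the first the inner products cancel. Since $\lambda_i(n)-L\beta_n\geq(1-\beta_n)\lambda_i(n-1)$, maximising over $z$ gives \eqref{Hupper}.

For \eqref{Hlower} take $z=c_i(n)+G_i(n)/(2\lambda_i(n))$. This lies in $B'$ because $|G_i(n)|\leq Mm_i(n)$. The gradient of $F_{i,n}$ has Lipschitz constant at most $Lm_i(n)\leq\lambda_i(n)$. Hence
\begin{equation*}
H_i(n)\geq F_{i,n}(c_i(n))+\langle G_i(n),z-c_i(n)\rangle-\lambda_i(n)|z-c_i(n)|^2,
\end{equation*}
which is \eqref{Hlower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converge}}

Define the bounded sequences
\begin{equation*}
W_n:=\sum_iH_i(n)+\frac C2|m(n)|^2,\qquad V_n:=V(c(n),m(n)),\qquad \Gamma_n:=W_n-V_n .
\end{equation*}
The extent to which the record disagrees with the current competition is measured by
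\begin{equation*}
R_n:=\sum_i\int\big[\ell(c_i(n),x)+Cm_i(n)-\psi(c(n),m(n),x)\big]\,\nu_{i,n}(\mathrm dx)\geq0 .
\end{equation*}
By \eqref{Hlower} and the definition of $\eta_n$,
\begin{equation}
\Gamma_n+\eta_n\geq R_n+\sum_i\frac{|G_i(n)|^2}{4\lambda_i(n)}\geq 0. \label{gap}
\end{equation}

\emph{Step 1: $W_n$ converges.} From \eqref{mupdate}, with $I=I_{n+1}$,
\begin{equation*}
\frac C2|m(n+1)|^2\leq\frac C2|m(n)|^2+C\beta_{n+1}\big[m_I(n)-|m(n)|^2\big]+C\beta_{n+1}^2 .
\end{equation*}
The unit which learns is also the unit which is charged, and
$\ell(c_I(n),X_{n+1})+Cm_I(n)=\psi(c(n),m(n),X_{n+1})$. Adding \eqref{Hupper} for all $i$ therefore gives
\begin{equation*}
W_{n+1}\leq W_n-\beta_{n+1}(\Gamma_n+\eta_n)+\beta_{n+1}\eta_n+\beta_{n+1}\xi_{n+1}+C\beta_{n+1}^2,
\end{equation*}
where $\xi_{n+1}$ is $\psi(c(n),m(n),X_{n+1})$ minus its mean given $\mathcal F_n$. By Lemma \ref{lem:uniform} and martingale convergence the last three terms form an almost surely convergent series. As $W_n$ is bounded and $\Gamma_n+\eta_n\geq0$, it follows that almost surely
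\begin{equation}
W_n\to W_\infty\quad\mbox{and}\quad\sum_n\beta_{n+1}(\Gamma_n+\eta_n)<\infty. \label{summable}
\end{equation}

\emph{Step 2: $\Gamma_n\to0$.} Let $g_i(n)$ be the integral of $\nabla\ell(c_i(n),\cdot)$ with respect to $\mu$ over the inputs which unit $i$ wins at the state $(c(n),m(n))$. Let $\Delta_i(n):=c_i(n+1)-c_i(n)$. Using this same assignment of inputs to bound $V_{n+1}$ from above gives
\begin{equation*}
V_{n+1}\leq V_n+2C\beta_{n+1}+\sum_i\Big[\langle g_i(n),\Delta_i(n)\rangle+\frac L2|\Delta_i(n)|^2\Big].
\end{equation*}
The step size which unit $i$ will use if it wins is $\mathcal F_n$-measurable. So the conditional mean of $\Delta_i(n)$ is a negative multiple of $g_i(n)$, and each inner product has non-positive conditional mean. In both cases of (A3) the sum $\sum_{n,i}|\Delta_i(n)|^2$ is bounded by a constant. Hence the martingale formed from the centred inner products converges. Combining this with the convergence of $W_n$ we get
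\begin{equation*}
\Gamma_{n'}\geq\Gamma_n-2C\sum_{j=n+1}^{n'}\beta_j-o(1),\qquad n\to\infty,
\end{equation*}
uniformly in $n'\geq n$. Suppose that $\Gamma_n\geq3\delta>0$ for a large $n$. Then $\Gamma_{n'}\geq\delta$ for as long as the displayed sum is at most $\delta/(2C)$, and these iterations contribute at least $\delta^2/(2C)$ to the series in \eqref{summable}. This can happen for only finitely many $n$. Since $\Gamma_n\geq-\eta_n$, we conclude that $\Gamma_n\to0$.

\emph{Step 3: limit points.} Let $(c^*,m^*)$ be a limit point. Along a suitable subsequence the measures $\nu_{i,n}$ also converge weakly, and by Lemma \ref{lem:uniform} the limit $\nu^*$ is a splitting of $\mu$. By \eqref{gap} we have $R_n\to0$. The integrands in $R_n$ are continuous and non-negative, so $\nu^*$ is consistent with $(c^*,m^*)$. Lemma \ref{lem:dual} gives $E(c^*)=V(c^*,m^*)=W_\infty$. Since $E$ is Lipschitz on $B^k$, this shows that $E(c(n))\to W_\infty$.

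Along the same subsequence $G_i(n)\to\int\nabla\ell(c_i^*,\cdot)\dd\nu_i^*$. Under (A3)(b) the $\lambda_i(n)$ are bounded, so \eqref{gap} gives $G_i(n)\to0$ and $(c^*,m^*)$ is an equilibrium.

Under (A3)(a), suppose that $(c^*,m^*)$ is not an equilibrium. Then there is a $\delta>0$ such that $\sum_i|G_i(n)|^2\geq\delta$ for all large $n$ with $|c(n)-c^*|\leq\delta$. Otherwise the argument above would produce an equilibrium $(c^*,m')$, and Lemma \ref{lem:dual} would force $m'=m^*$. As $\beta_{n+1}/\lambda_i(n)\geq\alpha_{n+1}$, we obtain from \eqref{gap} and \eqref{summable} that
\begin{equation*}
\sum_n\alpha_{n+1}\ind{|c(n)-c^*|\leq\delta}<\infty .
\end{equation*}
The step from $c(n)$ has length at most $M\alpha_{n+1}$, so the steps taken from this ball have finite total length. Since $c^*$ is a limit point, $c(n)$ eventually remains in the ball. This contradicts $\sum_n\alpha_n=\infty$. \hfill$\square$

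\section{Oscillation of the Classical Rules}
\label{sec:oscillate}

Step 1 above used both the additive form of the handicap and the identity $I_n=J_n$. The multiplicative rule lacks the first property and the two-stage rule lacks the second. We now show that either change destroys convergence.

\subsection{Main Result}

\begin{theorem}
\label{thm:oscillate}
Let $k=2$, and consider the multiplicative rule with any $\gamma>0$ or the two-stage rule with any $C>0$. There is a distribution $\mu$ on $\R^4$, with a compactly supported $C^\infty$ density, for which the following holds. If the initial codewords are drawn independently from $\mu$ then, for every admissible schedule, with positive probability $c(n)$ does not converge and
\begin{equation*}
\liminf_{n\to\infty}\operatorname{dist}\big((c(n),m(n)),\mathcal E\big)>0 .
\end{equation*}
\end{theorem}

The distribution has two heavy clusters, which hold the codewords nearly in place, and four light clusters on the boundary between them. Winning one of the first three light clusters moves a codeword so that it wins the next. Being charged for the fourth raises its frequency so that it loses the first. The first three links in this loop produce enough delay to sustain an oscillation whatever the speed of the fourth.

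\subsection{Notation}
\label{sec:notation}

Fix a non-zero $\theta\in\R^d$, points $y_1,\ldots,y_p$ orthogonal to $\theta$ and weights $\omega_1,\ldots,\omega_p>0$. Put $z_l:=\theta+y_l$, $\Omega:=\sum_l\omega_l$ and $Z:=\sum_l\omega_l|z_l|$. For small $\eps>0$ let
\begin{equation}
\mu:=\big(\tfrac12-\eps\Omega\big)(\pi_{-\theta}+\pi_\theta)+2\eps\sum_{l=1}^p\omega_l\,\pi_{y_l}. \label{example}
\end{equation}
In the \emph{atomic case} $\pi_y$ is the point mass at $y$. In the \emph{smooth case} it has a $C^\infty$ density which is positive exactly on the open ball of radius $\eps^2$ about $y$. The initial codewords are drawn independently from $\mu$.

Let $\mathsf R$ be the reflection in the hyperplane orthogonal to $\theta$. We use the coordinates
\begin{equation*}
P_1:=c_1+\theta,\qquad P_2:=\mathsf R(c_2-\theta),\qquad D:=\frac{P_1-P_2}{4\eps},\qquad \tau:=\frac{m_1-m_2}{2\eps},
\end{equation*}
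and work in the region
\begin{equation*}
\mathcal N:=\big\{(c,m)\,;\ |P_1|,|P_2|\leq(4Z+1)\eps,\ |\tau|\leq\Omega+1\big\}.
\end{equation*}
For an input drawn from $\pi_{y_l}$ at a given state, let
\begin{equation*}
u_l:=\mathbb P(I=1)-\mathbb P(I=2),\qquad \tilde u_l:=\mathbb P(J=1)-\mathbb P(J=2).
\end{equation*}
At an equilibrium these are computed with ties shared according to its splittings. Set $a_n:=\alpha_n/2$ for a common clock and $a_n:=2^{q-1}a(n+2)^{-q}$ for local clocks. The constants in $O(\cdot)$ may depend on $\theta,y_l,\omega_l,\gamma$ and $C$. They do not depend on $\eps$, on $n$ or on the schedule.

\subsection{Reduction to Linear Filters}

The next two lemmas hold for all three rules, for all $\eps$ below a threshold which does not depend on the schedule.

\begin{lemma}
\label{lem:local}
Let $\kappa_l:=\gamma|z_l|^2$ for the multiplicative rule and $\kappa_l:=C/2$ otherwise. There is a constant $K$, independent of $\eps$, such that the following hold on $\mathcal N$.
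\begin{itemize}
\item[(i)] If $\pm(\langle z_l,D\rangle-\kappa_l\tau)\geq K\eps$ then $u_l=\pm1$. The same is true of $\tilde u_l$, with $\kappa_l$ replaced by $0$ for the two-stage rule.
\item[(ii)] For large $n$ the conditional mean increments of $P_1$, $P_2$ and $\tau$ at iteration $n$ are, respectively,
\begin{gather*}
a_n\Big[2\eps\sum_l\omega_l(1+u_l)z_l-P_1+O(\eps^2)\Big],\\
a_n\Big[2\eps\sum_l\omega_l(1-u_l)z_l-P_2+O(\eps^2)\Big],\qquad
\beta_n\Big[\sum_l\omega_l\tilde u_l-\tau\Big].
\end{gather*}
\item[(iii)] At an equilibrium, $D=\sum_l\omega_lu_lz_l+O(\eps)$ and $\tau=\sum_l\omega_l\tilde u_l$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

Given a starting time $n_0$, put $x(n_0):=(1,0,\ldots,0)\in\R^p$ and $t(n_0):=0$. For $n>n_0$ define
\begin{equation}
\begin{aligned}
x_l(n)&:=(1-a_n)x_l(n-1)+a_nu_l(n-1),\\
t(n)&:=(1-\beta_n)t(n-1)+\beta_n\sum_l\omega_l\tilde u_l(n-1),
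\end{aligned}
\label{filters}
\end{equation}
where $u_l(n)$ and $\tilde u_l(n)$ are evaluated at the actual state $(c(n),m(n))$.

\begin{lemma}
\label{lem:track}
For every admissible schedule there are arbitrarily large $n_0$ for which the following event has positive probability. For all $n\geq n_0$ every state within distance $\eps^2$ of $(c(n),m(n))$ lies in $\mathcal N$, and
\begin{equation}
D(n)=\sum_l\omega_lx_l(n)z_l+O(\eps),\qquad \tau(n)=t(n)+O(\eps). \label{track}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{app:track}.
\end{proof}

\subsection{A Ring of Switches}

The ratio $\beta_n/a_n$ in \eqref{filters} may tend to zero, tend to infinity or have no limit. We treat it as an unspecified factor in a differential inclusion, which is the way Perkins and Leslie \cite{PerkinsLeslie} treat asynchronous update rates. Here the factor is not assumed to be bounded above or below.

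Fix $\delta:=10^{-3}$ and consider, for $s\geq0$,
\begin{equation}
\dot x_l=u_l-x_l\quad(l=1,2,3),\qquad \dot w=b\,(v-w). \label{ring}
\end{equation}
The functions $u_l(s)\in[-1,1]$, $v(s)\in\R$ and $b(s)>0$ are piecewise constant, and $\int_0^\infty b(s)\dd s=\infty$. They are otherwise arbitrary, subject to the switching rules
\begin{equation}
\begin{aligned}
\pm(x_1-w)\geq\delta&\ \Rightarrow\ u_1=\pm1, &\qquad \pm x_1\geq\delta&\ \Rightarrow\ u_2=\pm1,\\
\pm x_2\geq\delta&\ \Rightarrow\ u_3=\pm1, & \pm x_3\geq\delta&\ \Rightarrow\ \pm v\geq2 .
\end{aligned}
\label{switch}
\end{equation}
Stable oscillations in rings of switches with negative feedback and fixed rates were studied by Glass and Pasternack \cite{GlassPasternack}. The term $x_1$ in the first rule provides hysteresis, and this allows $b$ to be arbitrary.

\begin{lemma}
\label{lem:ring}
Take any solution of \eqref{ring} and \eqref{switch} with $(x_1,x_2,x_3)(0)=(1,0,0)$. Then $\max_{l\leq3}|x_l(s)|\geq1/5$ for all $s$. Moreover, each of $x_1\geq1/2$ and $x_1\leq-1/2$ holds at arbitrarily large times.
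\end{lemma}

\begin{proof}
See Appendix \ref{app:ring}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oscillate}}

For the two-stage rule write $\gamma:=C/2$. Let $p=d=4$, $\rho:=8(6\gamma+4)/\delta$ and $\omega_4:=3+2/\gamma$. For $l\leq3$ take $\omega_l:=1$ for the multiplicative rule and $\omega_l:=\rho^{2-2l}$ for the two-stage rule.

Choose unit vectors $e_1,\ldots,e_4$ with $\langle e_l,e_{l+1}\rangle=1/2$ and $\langle e_l,e_j\rangle=0$ for $|l-j|\geq2$. This Gram matrix has the positive eigenvalues $1+\cos(j\pi/5)$, $j=1,\ldots,4$, so the vectors exist and are linearly independent. Set
\begin{equation*}
z_l:=\rho^{1-l}e_l/\omega_l .
\end{equation*}
Let $\theta$ be the point closest to the origin on the affine hyperplane through $z_1,\ldots,z_4$. Then $\theta\neq0$ and each $y_l:=z_l-\theta$ is orthogonal to $\theta$. Take $\mu$ as in the smooth case of \eqref{example}, and work on the event of Lemma \ref{lem:track}.

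With the convention $x_0=x_5=0$, equation \eqref{track} gives
\begin{equation}
\frac{\langle z_l,D\rangle-\kappa_l\tau}{\omega_l|z_l|^2}
=\frac\rho2\,x_{l-1}+x_l+\frac1{2\rho}\,x_{l+1}-\frac{\kappa_l}{\omega_l|z_l|^2}\,t+O(\eps). \label{margin}
\end{equation}
For $l\leq3$ the ratio $\kappa_l/(\omega_l|z_l|^2)$ equals $\gamma$ under both rules. In the version of \eqref{margin} which determines $\tilde u_4$ the ratio is $\gamma/\omega_4$ for the multiplicative rule and $0$ for the two-stage rule. We need no information about $u_4$ beyond the bound $|x_4|\leq1$.

Put $w:=\gamma t$ and $v:=\gamma\sum_l\omega_l\tilde u_l$. Then $|w|\leq\gamma\Omega\leq6\gamma+2$, and $\tilde u_4=\pm1$ implies $\pm v\geq\gamma(\omega_4-3)=2$. By the choice of $\rho$, the right side of \eqref{margin} for $l=1$ is within $\delta/4+O(\eps)$ of $x_1-w$. After division by $\rho/2$, the expressions which determine $u_2$, $u_3$ and $\tilde u_4$ are within $\delta/4+O(\eps)$ of $x_1$, $x_2$ and $x_3$ respectively. For small $\eps$, Lemma \ref{lem:local}(i) therefore gives \eqref{switch} at each iteration, with $\delta/2$ in place of $\delta$.

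Represent iteration $n$ by an interval of length $-\log(1-a_n)$. On it hold $u_l$ and $v$ fixed and take $b=\log(1-\beta_n)/\log(1-a_n)$. The solution of \eqref{ring} then interpolates \eqref{filters} exactly. Both the total time and $\int b(s)\dd s$ are infinite. If $n_0$ is large each variable changes by at most $\delta/4$ in an interval, so \eqref{switch} holds at all times and Lemma \ref{lem:ring} applies. Since the $z_l$ are linearly independent, the oscillation of $x_1$ and \eqref{track} show that $c(n)$ does not converge when $\eps$ is small.

Finally, suppose that an equilibrium lies within $\eps^2$ of $(c(n),m(n))$ for some $n\geq n_0$. It lies in $\mathcal N$, and its coordinates $D$ and $\tau$ also satisfy \eqref{track}. Its values $u_l^*$ and $v^*$ therefore obey \eqref{switch} relative to $x(n)$ and $w(n)$. Lemma \ref{lem:local}(iii) and linear independence give $x_l=u_l^*+O(\eps)$ and $w=v^*+O(\eps)$. For small $\eps$ it follows that
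\begin{equation*}
x_1\geq\tfrac15\ \Rightarrow\ x_2\geq\tfrac15\ \Rightarrow\ x_3\geq\tfrac15\ \Rightarrow\ w\geq\tfrac32\ \Rightarrow\ x_1\leq-\tfrac15,
\end{equation*}
and likewise with all signs reversed. Each inequality $\pm x_l\geq1/5$, $l\leq3$, thus implies its opposite, whereas Lemma \ref{lem:ring} says that one of them holds. So there is no such equilibrium. None of the restrictions placed on $\eps$ depends on the schedule. \hfill$\square$

\section{An Application: Step Sizes for Vector Quantisation}
\label{sec:application}

We return to the additive rule with the squared distance, for which $L=1$. Theorem \ref{thm:converge} covers local clocks with $q=1$ and $a\leq1$. It also covers common clocks for which $\alpha_n/\beta_n$ is non-increasing and at most $1$. In these cases the conscience does the job for which it was designed. At an equilibrium the most frequent unit attains the minimum at some input, and comparing it there with unit $i$ gives
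\begin{equation*}
\liminf_{n\to\infty}m_i(n)\geq\frac1k-\frac{(\operatorname{diam}B)^2}{2C}\quad\mbox{a.s.}
\end{equation*}
The next result shows what happens when the codewords are faster.

\begin{theorem}
\label{thm:sharp}
Consider the additive rule with $k=2$ and any $C>0$. Take local clocks with $q<1$ or $a>1$, or a common clock with $\liminf_n\alpha_n/\beta_n>2$. There is a distribution $\mu$ on three points of $\R$ such that, with the initial codewords drawn independently from $\mu$,
\begin{equation*}
\mathbb P\Big(\limsup_{n\to\infty}\operatorname{dist}\big((c(n),m(n)),\mathcal E\big)>0\Big)>0 .
\end{equation*}
\end{theorem}

\begin{proof}
In each case $\liminf_na_n/\beta_n>1$. Choose $\sigma$ with $1<\sigma<\liminf_na_n/\beta_n$. Use the atomic case of \eqref{example} with $d=p=1$, $y_1=0$, $\omega_1=1$ and $\theta=\sqrt{C/(2\sigma)}$. The advantage of unit 1 at the input $0$ is
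\begin{equation}
\phi:=\tfrac12(c_2^2-c_1^2)+C(m_2-m_1)=4\eps\big(\theta D-\sigma\theta^2\tau\big)+\tfrac12(P_2^2-P_1^2). \label{phi}
\end{equation}
At an equilibrium in $\mathcal N$ we have $u_1\phi\geq0$. Lemma \ref{lem:local}(iii) gives $\phi=4\eps\theta^2[(1-\sigma)u_1+O(\eps)]$ there. As $\sigma>1$, this forces $u_1$, $D$ and $\tau$ to be $O(\eps)$.

Work on the event of Lemma \ref{lem:track}, and suppose that the distance to $\mathcal E$ tends to zero. Then $D(n)$ and $\tau(n)$ are $O(\eps)$ for large $n$. Along the process $u:=u_1(n-1)$ equals $\pm1$, and $u\,\phi(n-1)=|\phi(n-1)|$. Hence
\begin{equation}
|\phi(n)|\geq|\phi(n-1)|+u\,[\phi(n)-\phi(n-1)]. \label{repel}
\end{equation}
By \eqref{phi} and Lemma \ref{lem:local}(ii), the last term has conditional mean
\begin{equation*}
4\eps\theta^2\big[a_n(1+O(\eps))-\sigma\beta_n(1+O(\eps))\big]+O(a_n^2).
\end{equation*}
If $\eps$ is small this is at least a positive multiple of $a_n$ for all large $n$. The centred terms, stopped on leaving $\mathcal N$, are $O(a_n+\beta_n)$ and so form an almost surely convergent martingale. Summing \eqref{repel} now gives $|\phi(n)|\to\infty$, which is impossible on $\mathcal N$.
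\end{proof}

Theorems \ref{thm:converge} and \ref{thm:sharp} together show that MacQueen's step size lies exactly on the boundary.

\begin{corollary}
\label{cor:threshold}
Fix $C>0$ and use the additive rule with local clocks. The state converges almost surely to the set of equilibria for every $k$, every $d$, every compactly supported $\mu$ and all initial codewords if and only if $q=1$ and $a\leq1$.
\end{corollary}

\section{Summary}

Neither frequency-sensitive competitive learning nor DeSieno's two-stage conscience is globally convergent. For each of them one smooth density produces permanent oscillation, with positive probability, under every admissible schedule. An additive handicap charged to the learning unit behaves differently. It converges to the set of equilibria for smooth losses and arbitrary compactly supported inputs, under the step-size condition (A3). For local clocks this condition is exact.

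Three points are not decided here. The examples for the classical rules use four dimensions, and we do not know the smallest dimension in which one example defeats every schedule. For the additive rule with a common clock, constant ratios $\alpha_n/\beta_n\in(1,2]$ lie between our positive and negative results. Finally, when the equilibria are not isolated Theorem \ref{thm:converge} gives convergence to a set of constant balanced cost, and does not assert convergence to a single point.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:uniform}}
\label{app:uniform}

We have $\mu_n-\mu=\sum_{j=1}^nw_{n,j}(\delta_{X_j}-\mu)$, where $w_{n,j}=\beta_j\prod_{i=j+1}^n(1-\beta_i)$. These weights are deterministic and sum to at most $1$. By \eqref{betaregular} each is at most $\beta_n$, so $\sum_jw_{n,j}^2\leq\beta_n$. For $|f|\leq A$, Hoeffding's inequality gives
\begin{equation*}
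\mathbb P\Big(\Big|\int f\dd(\mu_n-\mu)\Big|>s\Big)\leq2\exp\Big\{-\frac{s^2}{2A^2\beta_n}\Big\}.
\end{equation*}
Applying this and the Borel--Cantelli lemma to a countable dense family of continuous functions on the support proves the weak convergence.

On the compact set of states with $c\in B^k$, the function $\psi$ is bounded and Lipschitz in $(c,m)$, uniformly over $x$ in the support. This set has a $1/n$-net whose size is polynomial in $n$. Take $s=K\sqrt{\beta_n\log n}$ with $K$ large. A union bound over the net and the Borel--Cantelli lemma give $\eta_n=O(\sqrt{\beta_n\log n})$ almost surely. The remaining claims follow because $3r/2>1$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:local}}
\label{app:local}

On $\mathcal N$ we have $c_1=-\theta+O(\eps)$, $c_2=\theta+O(\eps)$ and $m_i=1/2+O(\eps)$. For small $\eps$, inputs from $\pi_{-\theta}$ therefore give $I=J=1$ and inputs from $\pi_\theta$ give $I=J=2$.

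Since $\mathsf Ry_l=y_l$, we have $|y_l-c_i|=|z_l-P_i|$ for $i=1,2$. For $|x-y_l|\leq\eps^2$ it follows that
\begin{align*}
\tfrac12|x-c_2|^2-\tfrac12|x-c_1|^2&=4\eps\langle z_l,D\rangle+O(\eps^2),\\
\log|x-c_2|-\log|x-c_1|&=4\eps\langle z_l,D\rangle/|z_l|^2+O(\eps^2).
\end{align*}
The corresponding differences in handicap are $C(m_1-m_2)=2C\eps\tau$ and $\gamma\log(m_1/m_2)=4\gamma\eps\tau+O(\eps^2)$. Comparing them proves (i).

Unit 1 learns from all of $\pi_{-\theta}$ and from a fraction $(1+u_l)/2$ of $\pi_{y_l}$. For $X$ drawn from $\mu$ this gives
\begin{equation}
\mathbb E\big[\ind{I=1}(X-c_1)\big]=-\tfrac12P_1+\eps\sum_l\omega_l(1+u_l)z_l+O(\eps^2). \label{meanforce}
\end{equation}
After reflection the same formula holds for unit 2, with $P_2$ and $1-u_l$. Also $\mathbb P(J=1)-\mathbb P(J=2)=2\eps\sum_l\omega_l\tilde u_l$. These identities hold however ties are shared. They give (iii) and the mean increment of $\tau$.

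For large $n$ we have $\beta_n\leq\eps$, so the updated frequencies are still $1/2+O(\eps)$. The step size used is then $2a_n(1+O(\eps))$, whatever the input. Since $\mathbb E|X-c_I|=O(\eps)$, replacing this step size by $2a_n$ changes the mean increment by $a_nO(\eps^2)$. Now (ii) follows from \eqref{meanforce}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:track}}
\label{app:track}

We first show that, for arbitrarily large $n_0$, there is a positive probability that
\begin{equation}
|P_1(n_0)-4\eps\omega_1z_1|\leq\eps^2,\qquad |P_2(n_0)|\leq\eps^2,\qquad|\tau(n_0)|\leq\eps. \label{start}
\end{equation}
In the atomic case let $y':=y_1$. In the smooth case choose $y'$ with $|y'-y_1|<\eps^2$ and $\langle y',\theta\rangle<0$. Start from $c=(-\theta,\theta)$ and fix a large $n_1$. Present the input $\theta$ whenever $m_1>m_2$. Otherwise present $-\theta$ before time $n_1$, and $y'$ from then on.

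Each input is nearest to the intended unit, and the frequency of that unit is no larger than the other frequency. So the intended unit both learns and is charged. The only tie in distance occurs in the atomic case, and it goes to unit 1 as required. By \eqref{betaregular} and induction, $m_1(n)-m_2(n)$ lies in $[0,\beta_n]$ after a win for unit 1 and in $[-\beta_n,0]$ after a win for unit 2. In particular, unit 2 never wins twice in succession.

Thus $c_2$ remains at $\theta$. After time $n_1$ the codeword $c_1$ moves along the segment from $-\theta$ to $y'$, using step sizes which tend to zero and have infinite sum. Let $n_0$ be the first time at which it has covered a fraction $4\eps\omega_1$ of the segment. If $\eps$ is small and $n_1$ is large then \eqref{start} holds with strict inequalities. In the atomic case this finite history has positive probability. In the smooth case all the comparisons are strict, so \eqref{start} persists under small changes of the initial codewords and the inputs. It again has positive probability.

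We next use an elementary bound. Suppose that $h_n\in[0,1]$ and
\begin{equation*}
Y_n=(1-h_n)Y_{n-1}+h_n(f_n+r_n)+\zeta_n,\qquad \bar Y_n=(1-h_n)\bar Y_{n-1}+h_nf_n .
\end{equation*}
Let $S_n:=\sum_{j=n_0+1}^n\zeta_j$. Then $Y_n-\bar Y_n-S_n$ is a convex combination of its previous value and $r_n-S_{n-1}$. Hence
\begin{equation}
|Y_n-\bar Y_n|\leq|Y_{n_0}-\bar Y_{n_0}|+\max_{n_0<j\leq n}|r_j|+2\max_{n_0<j\leq n}|S_j|. \label{filterbound}
\end{equation}

Condition on \eqref{start}, and let $T$ be the first exit time from $\mathcal N$ after $n_0$. Up to and including time $T$ the centred increments of $P_1$, $P_2$ and $\tau$ are $O(a_n+\beta_n/\eps)$, and these bounds are square-summable. By the $L^2$ maximal inequality for martingales, if $n_0$ is large then with probability at least $1/2$ all of their partial sums have norm at most $\eps^2$.

On this event apply \eqref{filterbound} to the three recursions in Lemma \ref{lem:local}(ii). Start the comparison sequences at $4\eps\omega_1z_1$, $0$ and $0$. The first two stay within $4Z\eps$ of the origin, and their difference is $4\eps\sum_l\omega_lx_l(n)z_l$. The third is $t(n)$, and $|t(n)|\leq\Omega$. So for all finite $n$ with $n_0\leq n\leq T$ we have \eqref{track}, together with
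\begin{equation*}
|P_i(n)|\leq4Z\eps+O(\eps^2),\qquad|\tau(n)|\leq\Omega+O(\eps).
\end{equation*}
For small $\eps$ these bounds place the state and its $\eps^2$-neighbourhood inside $\mathcal N$. Therefore $T=\infty$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:ring}}
\label{app:ring}

Write $x=(x_1,x_2,x_3)$. Each coordinate stays in $[-1,1]$ and moves with speed at most $2$. Define
\begin{equation*}
\mathcal S:=\big\{x\,;\ x_1\geq\tfrac12,\ x_2\geq\delta,\ x_3\geq\delta,\ 1-x_2\leq0.52\,(1+x_1)\big\}.
\end{equation*}
On $[0,10\delta]$ we have $x_1\geq0.98$, so $u_2=1$ and $x_2\geq\delta$ from time $2\delta$. Hence $1-x_3(10\delta)\leq(1+2\delta)e^{-8\delta}<1-\delta$, and $x(10\delta)\in\mathcal S$.

We show that a solution which is in $\mathcal S$ at time $0$ is in $-\mathcal S$ at a finite time greater than $\log1.44$, and that $\max_l|x_l|\geq1/5$ in between. No condition on $w(0)$ is needed. The system is symmetric under a change of sign, so the lemma follows by repetition.

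Let $T_0:=0$, and for $l=1,2,3$ let $T_l$ be the first time after $T_{l-1}$ at which $x_l=\delta$. By \eqref{switch} we have in turn $u_2=1$ on $[0,T_1]$, $u_3=1$ on $[0,T_2]$ and $v\geq2$ on $[0,T_3]$.

If $T_1$ were infinite then, since $\int b(s)\dd s=\infty$, we would eventually have $w\geq1+\delta$. This would force $u_1=-1$ and $x_1\to-1$. So $T_1$ is finite. At some time before $T_1$ we must have both $x_1\geq1/4$ and $u_1<1$, and at that time $w>1/4-\delta$. This bound on $w$ persists until $T_3$ because $v\geq2$. Consequently $u_1=-1$ throughout $[T_1,T_3]$. As $(1+\delta)e^{-3\delta}<1-\delta$, we have $x_1\leq-\delta$ and $u_2=-1$ on $[T_1+3\delta,T_3]$. Thus $T_2$ is finite, and in the same way so is $T_3$.

Since $\dot x_l\geq-1-x_l$,
\begin{equation*}
e^{T_l-T_{l-1}}\geq\frac{1+x_l(T_{l-1})}{1+\delta},\qquad l=1,2,3 .
\end{equation*}
We claim that all three ratios exceed $1.44$. For $l=1$ this follows from $x_1(0)\geq1/2$. For $l=2$ it follows from
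\begin{equation*}
1-x_2(T_1)=(1-x_2(0))e^{-T_1}\leq0.52\,(1+\delta)<0.53 .
\end{equation*}
For $l=3$ it follows from $1-x_3(T_2)\leq e^{-T_2}<1.44^{-2}<1/2$. Therefore
\begin{equation*}
1+x_1(T_3)\leq\frac{1+\delta}{1.44^2}<0.483,\qquad 1+x_2(T_3)\leq\frac{1+\delta}{1.44}<0.696 .
\end{equation*}
On $[T_3,T_3+3\delta]$ we then have $x_1<-0.51$ and $x_2<-0.29$. So $u_3=-1$ there, and $x_3(T_3+3\delta)\leq-\delta$. As $0.71<0.52\times1.51$, the point $x(T_3+3\delta)$ lies in $-\mathcal S$.

It remains to check the lower bound on $\max_l|x_l|$. On $[0,T_1]$ we have $x_1\geq\frac32e^{-s}-1$ and $x_2\geq1-e^{-s}$. Hence $x_1+\frac32x_2\geq\frac12$, and one of the two coordinates is at least $1/5$. On $[T_1,T_2]$ we have $x_3\geq1-1/1.44>0.3$. On $[T_2,T_3+3\delta]$ we have $x_1<-0.3$. \hfill$\square$

\end{document}
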